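# Combinatorial Metrical Task Systems under the Uniform Metric: Ratio ln n + O(1) from Approximate Sampling Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the metrical task system problem under the uniform metric when the $n$ states form a combinatorial set $C\subseteq\{0,1\}^d$ and the player has only time polynomial in $d$. Nakazono, Moridomi, Hatano and Takimoto obtained the competitive ratio $6e\ln n+9$ from a linear optimization oracle and an exact sampling oracle. We give an algorithm, called Delayed Seeding, with competitive ratio $\ln n+O(1)$. It needs no optimization oracle, and its sampling oracle may be approximate. It draws $O(\log^3 n)$ samples in expectation per unit of optimal cost. The ratio is optimal up to the additive constant, even for exponentially large sets: we prove a lower bound of $\ln n-2$ for sets with $n\ge\exp(d^{1/6})$.

## 1 Introduction

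In a metrical task system (MTS), a player occupies one of $n$ states of a metric space. Each round, an adversary announces a processing cost for every state. The player may then move, and pays the distance travelled plus the processing cost of its new state. The competitive ratio compares the player's total payment with that of the best schedule chosen in hindsight.

For the uniform metric on an explicit list of states, Borodin, Linial and Saks [4] proved that the best randomized ratio lies between the harmonic number $H_n$ and $2H_n$. Irani and Seiden [14] improved the upper bound to $H_n+O(\sqrt{\log n})$. The best published bound we know of is $\ln n+O(\log\log n)$; see Abernethy et al. [1]. These algorithms keep a number for every state.

That is impractical when the states are paths, matchings or other combinatorial objects in $\{0,1\}^d$, because $n$ can be exponential in $d$. Nakazono et al. [16] introduced this version of the problem. Their Weighted Marking algorithm accesses the states through a linear optimization oracle and an oracle that samples from exponential weights. Their main theorem bounds its ratio by $6e\ln n+9\approx16.3\ln n+9$. We know of no later improvement for this problem.

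In this paper we show that efficiency costs only an additive constant in the worst-case ratio.

- We give a polynomial-time oracle algorithm with ratio at most $\ln n+73$ for every $C$ (Theorem 1). Its processing cost alone is $O(1)$-competitive.
- The algorithm uses only the sampling oracle, and tolerates a total variation error of order $1/\log^4 n$ in every call, however long the task sequence is.
- We prove the lower bound $\ln n-2$ for a family of exponentially large sets, and $\ln n-k$ for $k$-sets (Theorem 2). Lower bounds for combinatorial sets were left open in [16].

Efficient exact samplers are known for $k$-sets and for $s$-$t$ paths in acyclic graphs [17]. Efficient approximate samplers are known for permutation matrices [15] and for the bases of any matroid [2]. Theorem 1 applies to all of these.

### 1.1 Related Work

Buchbinder et al. [5] and Gupta et al. [11] treat task systems over matroids with other moving costs. Coester and Cosson [7] give a polynomial-time randomized $k$-server algorithm. These results do not cover the uniform metric on a general set $C$.

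Our algorithm builds on several known ideas. Blum and Burch [3] applied exponential weights and the weight sharing of Herbster and Warmuth [13] to the uniform MTS. The resampling rule of Section 3 is a continuous-time form of the Shrinking Dartboard rule [10]. Mixing restarted copies of a base algorithm is a standard way to track a large class of experts; see György et al. [12]. Our analysis lets the comparator skip certain intervals, in the spirit of sleeping experts [9]. Relocating a particle by copying from the population is the Fleming–Viot mechanism [6]. Cosson and Massoulié [8] also represent an MTS algorithm by a finite team of agents, although their teams have at least $n$ members.

Two ingredients are new here. One is a schedule of restarts, timed by the algorithm's own cost, that loses only a constant per move of the optimum. The other is an implementation of this schedule by $O(\log^2n)$ particles that never estimates a partition function.

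## 2 Preliminaries

Let $C\subseteq\{0,1\}^d$ have $n\ge2$ elements, and let $c_0\in C$ be the initial state. An oblivious adversary fixes a sequence $\sigma=(\ell_1,\dots,\ell_T)$ in $[0,1]^d$. In round $t$, the algorithm sees $\ell_t$, selects $c_t\in C$, and pays the *processing cost* $c_t\cdot\ell_t$ and the *moving cost* $\mathbf 1[c_t\ne c_{t-1}]$.

We write $\mathrm{cost}_A(\sigma)$ for its total cost and $\mathrm{OPT}$ for the least cost of any schedule starting at $c_0$. As in [16], the competitive ratio
$$\mathrm{CR}(\sigma)=\mathbb E[\mathrm{cost}_A(\sigma)]/\mathrm{OPT}$$
allows no additive term, and $n$ is known. Any upper bound on $n$ can replace $n$ in our algorithm and its guarantee. Operations on real numbers take unit time.

We work in continuous time. Put $\ell(s)=\ell_t$ for $s\in[t-1,t)$, and let
$$L(u,s)=\int_u^s\ell(v)\,dv .$$
A piecewise constant trajectory $c(\cdot)$ costs $\int_0^T c(s)\cdot\ell(s)\,ds$ plus its number of moves. The next lemma is standard [4] and is proved in the appendix.

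**Lemma 1.** *An online trajectory can be converted into an online algorithm for the discrete protocol without increasing its processing cost or its moving cost.*

The only access to $C$ is the following oracle, with parameters $\eta>0$ and $\varepsilon\ge0$. Each call uses fresh randomness.

> **Sampling($\varepsilon$)**
>
> Input: $L\in\mathbb R_+^d$.
>
> Output: a state in $C$ whose law is within total variation distance $\varepsilon$ of $\pi_L$, where $\pi_L(c)\propto\exp(-\eta\,c\cdot L)$.

The case $\varepsilon=0$ is the oracle "Sampling 2" of [16].

## 3 Resampling with a single particle

Weighted Marking keeps a state until its accumulated loss reaches a threshold. We instead let a *particle* at state $c$ jump at rate $\eta\,c\cdot\ell(s)$. Define
$$Z(u,s)=\frac1n\sum_{c\in C}e^{-\eta\,c\cdot L(u,s)}.$$
This is nonincreasing in $s$, and
$$Z(u,s)\ge \frac1n\,e^{-\eta\,c\cdot L(u,s)}\qquad\text{for every }c\in C. \tag{1}$$

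**Lemma 2.** *Suppose that at time $v\ge u$ a particle draws its state exactly from $\pi_{L(u,v)}$. If the state is not observed, then the time of its next jump has hazard rate $-\partial_s\ln Z(u,s)$ at time $s\ge v$. In particular, the rate does not depend on $v$.*

*Proof.* The probability of no jump up to time $s$ is
$$\sum_c\pi_{L(u,v)}(c)\,e^{-\eta\,c\cdot L(v,s)}=\frac{Z(u,s)}{Z(u,v)}.\qquad\square$$

Consider a particle that starts at time $u$ and resamples from $\pi_{L(u,v)}$ whenever it jumps at a time $v$. By Lemma 2 and (1), its expected number of jumps up to time $s$ is at most $\ln n+\eta\,c\cdot L(u,s)$ for every $c$. Its expected processing cost is $1/\eta$ times its expected number of jumps. With $\eta$ close to $\ln n$, this would give the ratio $\ln n+O(1)$ if we could restart the particle exactly when the optimum moves.

Those times are unknown. The usual remedy is to mix over restart times, and it meets two obstacles. There are about $\ln n$ candidate times per move of the optimum, so sharing weight evenly among them adds a term $\ln\ln n$ to the bound. Also, the mixture weights involve $Z$, which the oracle does not return. The next section overcomes both.

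## 4 The Delayed Seeding algorithm

Set
$$B=\lceil\ln n\rceil+8,\qquad \eta=B/4,\qquad N=4B^2,\qquad Q=N+4B .$$
The algorithm simulates $N$ particles and follows the first one.

Let $s_0$ be the first time with $c_0\cdot L(0,s_0)=1$. Until then, all particles rest at $c_0$. Afterwards, time is divided into *stages* of $Q$ jumps each, counted over all particles. Thus stage $k\ge1$ is the interval $(s_{k-1},s_k]$, where $s_k$ is the time of jump number $kQ$.

Each particle carries a *label* $j\ge0$, which stands for a restart at time $s_j$. To *give a particle label $j$* at time $s$ means to set its label to $j$ and to replace its state by a fresh oracle sample for $L(s_j,s)$. Let $N_j$ be the current number of particles with label $j$.

During stage $k$, label $j$ is *young* if $1\le k-j\le B$, and *old* if $B<k-j\le2B$. Its *fitness* $f_j$ is $1$ if it is young, $1/2$ if it is old, and $0$ otherwise.

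At the end of stage $k$, the new label $k$ is seeded on a fraction $a_k$ of the particles, in expectation. This fraction depends on numbers $r_k\in[0,1]$ that record the share of old labels:
$$a_k=\frac{a_{k-1}+a_{k-B}}4+\frac{r_k}{20}\exp\Big(-\frac14\sum_{i=k-B}^{k-1}r_i\Big). \tag{2}$$
Here $r_0=1$, and $a_k=r_k=0$ for $k<0$. Hence $a_0=1/20$, and $a_k>0$ for all $k\ge0$.

> **Algorithm 1: Delayed Seeding**
>
> **Initialize:** At time $s_0$, give every particle label $0$.
>
> For each stage $k=1,2,\dots$:
>
> 1. A particle at state $c$ jumps at rate $\eta\,c\cdot\ell(s)$. At each jump:
>    - (a) Remove the jumping particle from the counts $N_j$, and compute
>    $$W=\sum_jf_j(N_j+2),\qquad \rho=\frac1Q\sum_{j\text{ old}}(N_j+2).$$
>    - (b) Give the particle label $j$ with probability $f_j(N_j+2)/W$.
> 2. Immediately after the $Q$-th jump of the stage, let $r_k$ be the average of the stage's $Q$ values of $\rho$, and compute $a_k$ by (2).
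> 3. (Seeding.) Give each particle label $k$ independently with probability $a_k$. These moves do not count as jumps.
>
> **Output:** the trajectory of the first particle, converted by Lemma 1.

At most $2B$ labels are young or old, so the sum of $N_j+2$ over them is at most $Q$. At least one label is young. Therefore
$$0\le\rho\le1\qquad\text{and}\qquad 0<W\le Q(1-\rho/2). \tag{3}$$
Lemma 3 below shows that $a_k\le1/2$, so the algorithm is well defined.

**Theorem 1.** *Let $\varepsilon\le1/(40B^4)$. For every $C\subseteq\{0,1\}^d$ and every task sequence $\sigma$, Delayed Seeding with the oracle Sampling($\varepsilon$) satisfies*
$$\mathrm{CR}(\sigma)\le\ln n+73,$$
*and its expected processing cost is at most $22\,\mathrm{OPT}$.*

*Let $T_{\rm samp}$ be the time of one oracle call, and let $\Lambda_t=\max_{c\in C}c\cdot\ell_t\le d$. The expected running time in round $t$ is*
$$O\big((1+\Lambda_t\log n)\,(d+T_{\rm samp})\log^2n\big).$$
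*Over the whole sequence, it is $O\big(dT+\mathrm{OPT}\cdot(d+T_{\rm samp})\log^3n\big)$.*

If the time $s_0$ is never reached, the algorithm stays at $c_0$ and pays less than $1$, which is optimal. So assume that $s_0\le T$.

Fix an optimal schedule $(c_t^*)$, viewed as the trajectory equal to $c_t^*$ on $[t-1,t)$. Let $M$ be its number of moves strictly after time $s_0$, and let $S$ be its processing cost after $s_0$. During $[0,s_0]$ it either moves or pays $1$ at $c_0$. Hence
$$\mathrm{OPT}\ge1+M+S. \tag{4}$$

Let $K$ be the number of stages completed by time $T$. The jump rates are bounded, so $\mathbb E[K]<\infty$. For the analysis, put $r_k=0$ for $k>K$ and continue (2). We will bound $\mathbb E[K]$ through the potential
$$\Phi_k=k-4\ln a_k .$$

The first lemma says that little seeding takes place, although the seeding probabilities cannot fall quickly.

**Lemma 3.** *Any $B$ consecutive terms of $(a_k)$ sum to at most $1/2$. Moreover, $\Phi_0\le12$, and for all $k\ge0$,*
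$$\Phi_k\ge k,\qquad \Phi_{k+1}\le\Phi_k+7,\qquad\Phi_{k+B}\le\Phi_k+B+6 .$$

*Proof.* Fix a window of $B$ consecutive indices. For $k$ in the window, let $R_k$ be the sum of the $r_i$ with $i<k$ in the window. Since $r\le5(1-e^{-r/4})$ for $r\in[0,1]$,
$$r_k\exp\Big(-\frac14\sum_{i=k-B}^{k-1}r_i\Big)\le r_ke^{-R_k/4}\le5\big(e^{-R_k/4}-e^{-(R_k+r_k)/4}\big).$$
Over the window, the right side telescopes to at most $5$. By (2), the sums $A_k=\sum_{i=k-B+1}^ka_i$ therefore satisfy
$$A_k\le\frac{A_{k-1}+A_{k-B}}4+\frac14 .$$
Induction gives $A_k\le1/2$, and so $\Phi_k\ge k$. The remaining claims follow from $a_{k+1},a_{k+B}\ge a_k/4$, together with $4\ln4<6$ and $4\ln20<12$. $\square$

Next we control the number of particles that carry a given label. For $j\le K$, let $\mathcal F_j$ be the history up to time $s_j$, just before label $j$ is first given out. For $s_j\le s\le\min(s_{j+2B},T)$, where $s_k=\infty$ for $k>K$, define
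$$Y_j(s)=\frac{(N+1)\,a_j\,Z(s_j,s)\,e^{\Gamma_j(s)}\,P_j(s)}{N_j(s)+1}.$$
Here $\Gamma_j(s)$ is the sum of the values $f_j/W$ over all jumps in $(s_j,s]$. The factor $P_j(s)$ is the product of $1-a_i$ over all $i>j$ with $s_i\le s$. Let
$$\xi_j=\min\Big\{4B,\ \max\big\{0,\ \ln\sup_sY_j(s)\big\}\Big\}.$$

**Lemma 4.** *On the event $j\le K$, we have $\mathbb E[\xi_j\mid\mathcal F_j]\le2$.*

*Proof.* Condition on $\mathcal F_j$, and suppose first that all samples for label $j$ are exact. We use the identity
$$\mathbb E\Big[\frac1{\mathrm{Bin}(m,p)+1}\Big]=\frac{1-(1-p)^{m+1}}{(m+1)p}\le\frac1{(m+1)p}. \tag{5}$$
For $j\ge1$, it gives $\mathbb E[Y_j(s_j)]\le1$. For $j=0$, we have $Y_0(s_0)=a_0\le1$.

Consider the filtration that reveals everything in the particle system except the states drawn for label $j$. These states affect the rest of the system only through the jump times of their particles. By Lemma 2, in this filtration each particle with label $j$ jumps at rate $h(s)=-\partial_s\ln Z(s_j,s)$. The process $Y_j$ changes in four ways.

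1. Between jumps, its derivative is $-hY_j$.
2. Step 1(a) removes a particle with label $j$ at rate $N_jh$, and this multiplies $Y_j$ by $1+1/N_j$. The resulting drift is $hY_j$ if $N_j\ge1$, and $0$ otherwise. So the first two effects together have nonpositive drift.
3. Step 1(b) multiplies $Y_j$ by $e^{f_j/W}$. With probability $f_j(N_j+2)/W$, it also multiplies $Y_j$ by $1-1/(N_j+2)$. The expected factor is $e^{f_j/W}(1-f_j/W)\le1$.
4. The seeding of a label $i>j$ multiplies $P_j$ by $1-a_i$ and replaces $N_j$ by a $\mathrm{Bin}(N_j,1-a_i)$ variable. The value $a_i$ is fixed before the coins are tossed, so by (5) the expected factor is at most $1$.

The process is bounded, because it sees at most $2BQ$ jumps and $f_j/W\le1/2$. Frozen at the end of its interval, it is thus a nonnegative supermartingale. The maximal inequality gives $\Pr[\sup Y_j>e^x]\le e^{-x}$ for $x\ge0$. Integrating over $x$ gives $\mathbb E[\xi_j]\le1$.

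Now allow approximate samples. Label $j$ is given out at most $N+2BQ\le10B^3$ times. Couple each of these samples with an exact one. The two runs then differ with probability at most $10B^3\varepsilon$. Since $0\le\xi_j\le4B$, the expectation increases by at most $40B^4\varepsilon\le1$. $\square$

The next lemma holds for every outcome. It says that if some state has had small loss since time $s_j$, then label $j$ causes substantial seeding once it is old.

**Lemma 5.** *Let $0\le j<k\le K$ with $B<k-j\le2B$. For any $c\in C$, with $X=c\cdot L(s_j,s_k)$,*
$$\Phi_k-\Phi_j\le2B-(k-j)+BX+4(\xi_j-2).$$

*Proof.* If $\xi_j=4B$, the right side is at least $16B-8\ge7(k-j)$, and Lemma 3 suffices. So assume that $\xi_j<4B$. Then $Y_j\le e^{\xi_j}$ throughout its interval.

By (3), $1/W\ge(1+\rho/2)/Q$ at every jump. Each stage $i$ with $j<i<k$ therefore adds at least $f_j(1+r_i/2)\ge f_j+r_i/4$ to $\Gamma_j$. Label $j$ is young in $B$ of these stages and old in the others. Since $k-B\ge j+1$, during stage $k$ we have
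$$\Gamma_j\ge\gamma:=B+\frac{k-j-B-1}2+\frac14\sum_{i=k-B}^{k-1}r_i .$$

During stage $k$ we also have $P_j\ge1/4$. Indeed, its factors split into two blocks of at most $B$ consecutive indices, and each block has product at least $1-\sum a_i\ge1/2$ by Lemma 3.

Consider any jump of stage $k$, and let $N_j$ be the count just before it. Label $j$ is old, and Step 1(a) removes only one particle, so $\rho\ge(N_j+1)/Q$. Using $Y_j\le e^{\xi_j}$, inequality (1), and $(N+1)/Q\ge4/5$, we get
$$\rho\ge\frac{a_j}{5n}\,e^{\gamma-\eta X-\xi_j}.$$
The average $r_k$ obeys the same bound. Substitute it into the last term of (2). The sums of the $r_i$ cancel, leaving
$$\ln\frac{a_k}{a_j}\ge\Big(B-\ln n-\ln100-\frac12\Big)+\frac{k-j-B}2-\eta X-\xi_j .$$
The term in parentheses is at least $2$. Multiply by $-4$, add $k-j$, and use $4\eta=B$ to obtain the claim. $\square$

We now chain these inequalities along the optimal schedule.

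**Lemma 6.** $\mathbb E[K+1]\le12+(B+21)(M+1)+BS$.

*Proof.* Call a stage $k\le K$ *marked* if the optimal schedule moves at some time in $(s_{k-1},s_k]$. Also mark stage $K+1$. At most $M+1$ stages are marked.

Define a walk on the indices, starting at $0$ and stopping when it exceeds $K$. At an index $j\le K$, let $m\ge1$ be least such that stage $j+m$ is marked. There are three cases.

1. *If $m\le B+1$, go to $j+B+1$.* By Lemma 3 and $\xi_j\ge0$, the potential increases by at most
$$B+13\le B+21+4(\xi_j-2).$$
2. *If $B+2\le m\le2B$, go to $j+m$.* The optimum stays at one state during $[s_j,s_{j+m-1}]$. Let $X$ be its processing cost there. Apply Lemma 5 with $k=j+m-1$, and then Lemma 3 for one more index. The increase is at most
$$B+6+BX+4(\xi_j-2).$$
3. *If $m>2B$, go to $j+2B$.* The optimum stays at one state during $[s_j,s_{j+2B}]$. Let $X$ be its processing cost there. By Lemma 5, the increase is at most
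$$BX+4(\xi_j-2).$$

Each step of the first two kinds passes a new marked stage, so there are at most $M+1$ such steps. The costs $X$ come from non-overlapping intervals and sum to at most $S$. The final potential is at least $K+1$. Writing $V$ for the set of visited indices $j\le K$, we obtain
$$K+1\le12+(B+21)(M+1)+BS+4\sum_{j\ge0}\mathbf 1[j\in V]\,(\xi_j-2).$$

In each of the three cases, whether a step lands at an index $j$ is determined by the marks of the stages up to $j$. The optimal schedule is fixed in advance, so for $j\le K$ these marks are determined by $s_0,\dots,s_j$. Hence the event $j\in V$ is determined by $\mathcal F_j$.

By Lemma 4, every term of the last sum has nonpositive expectation. We may take expectations term by term, since the $\xi_j$ are bounded and $\mathbb E[K]<\infty$. $\square$

*Proof (of the cost bounds in Theorem 1).* Lemma 6 and (4) give
$$\kappa:=\mathbb E[K+1]\le(B+33)\,\mathrm{OPT}.$$
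There are at most $Q(K+1)$ jumps in total. By symmetry, the first particle makes at most $(Q/N)\kappa=(1+1/B)\kappa$ jumps in expectation.

After $s_0$, its jump rate is $\eta$ times its rate of processing cost, whatever the oracle returns. Its expected processing cost is therefore at most
$$1+\frac4B\Big(1+\frac1B\Big)\kappa .$$
Since $B\ge9$ and $\mathrm{OPT}\ge1$, this is at most $22\,\mathrm{OPT}$.

Apart from its jumps, the particle moves only at time $s_0$ and when it is seeded. By Lemma 3, it is seeded $\mathbb E\big[\sum_{k=1}^Ka_k\big]\le\kappa/(2B)+1/2$ times in expectation. Adding these costs and applying Lemma 1,
$$
\begin{aligned}
\mathbb E[\mathrm{cost}_A(\sigma)]
&\le\frac52+\Big[\Big(1+\frac4B\Big)\Big(1+\frac1B\Big)+\frac1{2B}\Big]\kappa\\
&\le\frac52+\Big(1+\frac6B\Big)(B+33)\,\mathrm{OPT}\\
&\le(B+64)\,\mathrm{OPT}.
\end{aligned}
$$
Finally, $B\le\ln n+9$. $\square$

The running time bounds in Theorem 1 follow from the next lemma.

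**Lemma 7.** *The expected number of oracle calls is $O((1+\Lambda_t\log n)\log^2n)$ in round $t$, and $O(\mathrm{OPT}\cdot\log^3n)$ in total. The remaining work is $O(d)$ per round, $O(d)$ per call, and $O(N)$ per $Q$ jumps.*

*Proof.* If round $t$ has $J$ jumps, then $\mathbb E[J]\le N\eta\Lambda_t$, and the round contains at most $1+J/Q$ seedings. A jump uses one call. A seeding, or the initialization, uses at most $N$ calls. This gives the first bound. The total number of calls is at most $(Q+N)(K+1)$, so Lemma 6 gives the second.

We store the vector $L(0,s)$ and, for the last $2B$ labels, the values $L(0,s_j)$, $N_j$, $a_j$ and $r_j$. For each coordinate $i$, we keep an array of the particles whose state has a $1$ there. Let $v_i$ be its length. The total jump rate is $\eta\,v\cdot\ell_t$. To select the jumping particle, choose $i$ with probability proportional to $v_i\ell_{t,i}$ and take a uniform member of that array.

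Computing the rate, selecting a particle and a label, forming the query, and updating the arrays take $O(d+B)=O(d)$ time. Each seeding needs $O(N)$ further time. $\square$

## 5 Lower bounds

The lower bound $H_n$ of [4] applies to unit vectors, where $n=d$. For larger sets the adversary is more restricted, because its costs must be linear in $d$ coordinates. We show that Theorem 1 is still tight. The following bounds hold for all randomized algorithms, regardless of running time, even if an additive term is allowed in the cost.

**Theorem 2.**

1. *Let $q$ be a prime, and let $k\ge1$ satisfy $k^3\ln^2q\le q$. There is a set $C$ with $d=q^2$ and $n=q^k$ on which every algorithm has competitive ratio at least $\ln n-2$. For large $q$, one can take $n\ge\exp(d^{1/6})$.*
2. *If $C$ consists of all $k$-subsets of the $d$ coordinates, where $1\le k<d$, then every algorithm has competitive ratio at least $k\ln(d/k)\ge\ln n-k$. This is $(1-o(1))\ln n$ when $k=o(d)$.*

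We adapt the random adversary of [4]. Say that a coordinate *hits* the states that have a $1$ there. Let $\tau$ be the number of independent uniform coordinates drawn until every state has been hit.

**Lemma 8.** *Suppose that every state has exactly $m$ ones, and that $C$ is invariant under a transitive group of coordinate permutations. Then every algorithm has competitive ratio at least $(m/d)(\mathbb E[\tau]-1)$.*

*Proof.* Let the $\ell_t$ be independent uniform unit vectors. With probability $m/d$, the request of round $t$ hits $c_{t-1}$. The algorithm then pays at least $1$, whether or not it moves. So its expected cost is at least $Tm/d$.

Transitivity and $n\ge2$ imply that no single coordinate hits every state. Cut the sequence greedily into maximal blocks, each of which leaves some state unhit. The optimum pays at most $1$ per block.

By transitivity, the law of $\tau$ given the first request does not depend on that request. The block lengths are therefore independent copies of $\tau-1$. The elementary renewal theorem gives $\mathbb E[\mathrm{OPT}]\le(1+o(1))\,T/(\mathbb E[\tau]-1)$ as $T\to\infty$. $\square$

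*Proof (of Theorem 2).* For the first part, index the coordinates by $\mathbb F_q\times\mathbb F_q$. Let $C$ consist of the graphs of the polynomials of degree less than $k$. Every state has $q$ ones, and two distinct states share fewer than $k$. Translations preserve $C$ and act transitively on the coordinates.

Let the requests arrive as a Poisson process of rate $q$, and let $U_s$ be the number of states not hit by time $s$. The time at which $U_s$ reaches $0$ has mean $\mathbb E[\tau]/q$. Each coordinate is requested at rate $1/q$, so
$$\mathbb E[U_s]=ne^{-s},\qquad \mathbb E[U_s^2]\le ne^{-s}+n^2e^{-2s+sk/q}.$$
For $0\le s\le\ln n$, the Cauchy–Schwarz inequality gives
$$\Pr[U_s>0]\ge\frac1{e^s/n+e^{sk/q}}\ge e^{-sk/q}\Big(1-\frac{e^s}n\Big)\ge1-\frac{sk}q-\frac{e^s}n .$$
Integrating over this range and using $\ln n=k\ln q$, we get
$$\frac{\mathbb E[\tau]}q\ge\ln n-\frac{k^3\ln^2q}{2q}-1\ge\ln n-\frac32 .$$
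By Lemma 8, the ratio is at least $\ln n-3/2-1/q\ge\ln n-2$. The largest admissible $k$ gives $\ln n=\Theta((q\ln q)^{1/3})$, which exceeds $d^{1/6}$ for large $q$.

For the second part, all $k$-sets have been hit exactly when $d-k+1$ distinct coordinates have appeared. Hence
$$\mathbb E[\tau]-1=\sum_{i=k}^{d-1}\frac di\ge d\ln\frac dk .$$
Apply Lemma 8 with $m=k$, and use $\binom dk\le(ed/k)^k$. $\square$

## 6 Conclusion and future work

An approximate sampler for exponential weights suffices to solve the combinatorial MTS problem under the uniform metric in polynomial time with ratio $\ln n+O(1)$. As a function of $n$, only the additive constant can be improved, even for exponentially large state sets. We have not tried to optimize that constant.

Two questions remain. First, our algorithm simulates $\Theta(\log^2n)$ particles, whereas Weighted Marking maintains a single state. We do not know whether a constant number of particles can attain the same ratio. Second, a particular set $C$ may admit a ratio well below $\ln n$, and it would be interesting to attain the optimal ratio of each given set efficiently.

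## A Proof of Lemma 1

After receiving $\ell_t$, simulate the trajectory on $[t-1,t]$. Among the states it occupies during that interval, output one that minimizes $c\cdot\ell_t$. The processing cost of this state is at most $\int_{t-1}^tc(s)\cdot\ell_t\,ds$.

The outputs $c_0,c_1,\dots,c_T$ occur along the trajectory in this order. So the number of rounds with $c_t\ne c_{t-1}$ is at most the number of moves of the trajectory. $\square$
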